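\documentclass[letterpaper,onecolumn,12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\convh}{\operatorname{convh}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bO}{\mathbb{O}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\s}{\mathrm{s}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Tube MPC for Tracking over All Configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Configuration-constrained tube Model Predictive Control (MPC) optimizes polytopes with given facet normals by convex programming, but only after their facet-vertex incidences, the configuration, have been fixed. This paper removes that choice for linear systems with polytopic constraints and polytopic additive and multiplicative uncertainty. For any list of $v$ candidate vertices, we give a system of linear constraints of size quadratic in $v$. It contains every tube whose configurations are drawn from the list, and each of its solutions is a robust tube. For $m$ normals in dimension $n$, at most $m^n$ candidates cover all configurations. The resulting tracking controller solves one quadratic program and is recursively feasible under changing references. If a positive invariance margin is imposed, it attains the optimal certified output bounds asymptotically for constant references. Its cross-sections may have additional facets. This is unavoidable unless $\mathrm{P}=\mathrm{NP}$: deciding whether given normals support an admissible invariant polytope is NP-complete, even for fixed dynamics with three states. Under the Exponential Time Hypothesis, no design method of any kind offers our guarantee with a running-time exponent that is sublinear in $n$.
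\end{abstract}

\section{Introduction}
Tube-based Model Predictive Control (MPC) handles uncertainty by predicting a sequence of sets that encloses all possible state trajectories. The online problem depends on how these sets are parameterized. Rigid~\cite{Mayne2005}, homothetic~\cite{Langson2004} and elastic~\cite{Rakovic2016} tubes translate a given polytope, scale it, or move its facets. Configuration-Constrained Tube MPC (CCTMPC)~\cite{VMH2024} optimizes the offsets $y$ of polytopes $\{x \mid Fx\le y\}$ together with one input per vertex. Badalamenti et al.~\cite{B2024} combined it with artificial references~\cite{Limon2010}. Their tracking controller solves a single quadratic program (QP) whose constraints do not depend on the reference.

CCTMPC is convex because $y$ is confined to a cone on which the facet-vertex incidences, called the configuration, stay fixed. In the plane, one cone is enough. From dimension three on, there are many. They are the type cones of McMullen~\cite{McMullen1973} and the chambers of Loechner and Wilde~\cite{Loechner1997}, whose connection to configuration constraints is raised in~\cite[Remark~1]{B2024}. The designer must commit to one cone before the reference is known. This is particularly restrictive under multiplicative uncertainty, where the shape of the best invariant set changes with the reference.

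Existing methods select or refine a single template by local optimization~\cite{Gupta2019,B2025}; see~\cite{HMV2024} for a survey. The terminal region of~\cite{MHZV2026} contains all contractive polytopes of one configuration, and the ability of configuration-constrained polytopes to approximate general convex sets is studied in~\cite{HMV2026}. On the negative side, verifying control invariance of a given polytope is coNP-complete~\cite{VH2026}. That result does not address fixed dimension, where verification is easy, or design methods that are free to return some other invariant set.

\subsubsection*{Contribution}
This paper shows that no configuration has to be chosen. The designer supplies only a list of candidate vertices, each specified by the $n$ facets that meet there. Theorem~\ref{thm:main} gives linear constraints that contain every tube assembled from the list, including tubes that change configuration at each step. Their size is quadratic in the length of the list and polynomial in the dimensions. The two direct ways of covering several configurations, enumerating them or merging them into one finer configuration, can both be exponentially larger. Our constraints are a relaxation, and their solutions need not be combinations of polytopes with the given normals. The key fact is that \emph{every} solution nevertheless defines a robust tube. Corollary~\ref{cor:mpc} turns this into a tracking controller.

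Two lower bounds delimit what else could be achieved. By Theorem~\ref{thm:np}, insisting on the given normals makes the design problem NP-complete for three states and one input, without multiplicative uncertainty. By Theorem~\ref{thm:eth}, in variable dimension it is NP-hard to distinguish systems that have an invariant parallelotope with normals from $F$ from systems that have no safe controller at all. Under the Exponential Time Hypothesis, the same theorem shows that the exponent of our $m^{O(n)}$ bound has the optimal order.

Several ingredients are classical. The equations that couple the candidates are the cocircuit equations for triangulations~\cite{DHSS1996}. We apply them to pairs of candidates, in the manner of Sherali and Adams~\cite{SheraliAdams1990}, with homogenized constraints as in disjunctive programming~\cite{Balas1998}. The terminal constraint comes from~\cite{B2024}, and the convergence argument follows~\cite{Limon2010}. The reduction in Theorem~\ref{thm:eth} is a dynamic version of sequential convexification~\cite{Balas1998}.

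Section~\ref{sec:setting} states the problem, and Section~\ref{sec:main} develops the convex formulation and the controller. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:examples} discusses examples and problem sizes, and Section~\ref{sec:concl} concludes.

\textit{Notation}: We write $\1$ for the vector of ones, $\convh$ for the convex hull, $h_X$ for the support function of $X$, and $\norm{z}_Q^2:=z^\top Qz$. For an index set $I$, the symbols $F_I$, $y_I$ and $d_I$ denote the corresponding rows. The indicator function of a set $\Sigma$ is $\chi_\Sigma$.

\section{Tubes with Prescribed Facet Normals}\label{sec:setting}

\subsection{Uncertain Linear Systems}
The plant is
\begin{equation}\label{eq:sys}
x^+=Ax+Bu+w,\qquad z=Cx,
\end{equation}
with state $x\in\cX\subset\R^n$, input $u\in\cU\subset\R^{n_u}$ and disturbance $w\in\cW$. At each step, $(A,B)$ is an unknown element of $\Delta:=\convh\{(A_1,B_1),\dots,(A_p,B_p)\}$. The output $z$ is to follow a reference $r$ that may change online. A matrix $F\in\R^{m\times n}$ of facet normals is given, and we set
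\[
X(y):=\{x\in\R^n\mid Fx\le y\},\qquad d_l:=\max_{w\in\cW}F_lw .
\]
\begin{assumption}\label{ass:standing}
The sets $\cX$, $\cU$ and $\cW$ are nonempty polytopes. The rows of $F$ are nonzero, and $Fx\le0$ implies $x=0$.
\end{assumption}
\noindent This assumption holds throughout. In complexity statements, all data are rational and polytopes are given by inequalities.

\subsection{Robust Forward Invariant Tubes}
We write $X^+\in\cF(X)$ if $X$ is a nonempty subset of $\cX$ and every $x\in X$ has an input $u\in\cU$ with $Ax+Bu+w\in X^+$ for all $(A,B)\in\Delta$ and $w\in\cW$. A tube is a sequence with $X_{t+1}\in\cF(X_t)$, and $X$ is robust control invariant (RCI) if $X\in\cF(X)$. Thus, RCI sets are always nonempty and satisfy the state constraints.

For $\kappa\ge0$, we call $(y,y^+)$ a \emph{step with margin $\kappa$} if $\emptyset\ne X(y)\subseteq\cX$ and every $x\in X(y)$ has an input $u\in\cU$ with
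\begin{equation}\label{eq:step}
F(A_ix+B_iu)+d+\kappa\1\le y^+,\qquad i=1,\dots,p .
\end{equation}
For $\kappa=0$, this means $X(y^+)\in\cF(X(y))$.

\subsection{Bases and Configurations}
A \emph{basis} is a set $I$ of $n$ row indices such that $F_I$ is invertible. It defines a candidate vertex and a cone,
\[
V_Iy:=F_I^{-1}y_I,\qquad C_I:=\{F_I^\top\nu\mid\nu\ge0\}.
\]
Suppose that $X(\sigma)$ is nonempty and that exactly $n$ rows are active at each of its vertices. The collection $\Sigma$ of these active sets is called a \emph{configuration}. Its configuration cone is
\[
\cE_\Sigma:=\{y\in\R^m\mid V_Iy\in X(y)\ \text{ for all } I\in\Sigma\}.
\]
In the language of~\cite{Loechner1997}, this is the chamber obtained by intersecting the validity domains of the parametric vertices $V_Iy$, $I\in\Sigma$. The following facts are standard.

\begin{proposition}\label{prop:basic}
Let $\Sigma$ be a configuration.

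$(i)$ The cones $C_I$, $I\in\Sigma$, cover $\R^n$ and have disjoint interiors. If $R\subset I\in\Sigma$ and $|R|=n-1$, then exactly two bases of $\Sigma$ contain $R$, and their remaining rows lie on opposite sides of the hyperplane spanned by the rows of $F_R$.

$(ii)$ If $y\in\cE_\Sigma$, then $X(y)=\convh\{V_Iy\mid I\in\Sigma\}$.

$(iii)$ Every $y$ with $X(y)\neq\emptyset$ lies in the cone of some configuration.
\end{proposition}
\noindent\textit{Proof}:
$(i)$ The $C_I$ are the normal cones at the vertices of $X(\sigma)$. The set $R$ defines an edge, which is blocked by one further row at each end.

$(ii)$ The point $V_Iy$ maximizes $c^\top x$ over $X(y)$ for all $c\in C_I$, and these cones cover $\R^n$.

$(iii)$ The offsets for which $n+1$ rows can be active at one point lie in finitely many hyperplanes. Choose offsets $\sigma^l>y$ outside them with $\sigma^l\to y$. Infinitely many share a configuration $\Sigma$, and $\cE_\Sigma$ is closed.
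\qed

\medskip
On a single cone $\cE_\Sigma$, condition~\eqref{eq:step} needs to be imposed only at the points $V_Iy$, where it is linear in $y$, $y^+$ and the vertex inputs~\cite{Gutman1986,VMH2024}. On a union of such cones, it is not convex in general.

Fix a \emph{list} $\cB$ of $v$ bases that contains at least one configuration, a horizon $N\ge1$, and $\gamma\in[0,1)$. A \emph{plan for $x$ with margin $\kappa$} consists of configurations $\Sigma_0,\dots,\Sigma_N\subseteq\cB$ and offsets $y^k\in\cE_{\Sigma_k}$, $y^\s\in\cE_{\Sigma_N}$ such that:
\begin{itemize}
\item $x\in X(y^0)$, and $(y^k,y^{k+1})$ is a step with margin $0$ for $k<N$;
\item $(y^N,\gamma y^N+(1-\gamma)y^\s)$ is a step with margin $0$;
\item $(y^\s,y^\s)$ is a step with margin $\kappa$.
\end{itemize}
The controller of~\cite{B2024} searches the plans with $\kappa=0$ in which all $\Sigma_k$ equal one configuration chosen offline.

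\medskip\noindent
\textit{Problem Statement}: Find a tracking controller based on one QP of size polynomial in $v$ that $(i)$ is safe and recursively feasible under arbitrary reference changes, and $(ii)$ is feasible whenever any plan exists, with steady-state output bounds no worse than those of any plan.

\section{Tube MPC over All Configurations}\label{sec:main}

\subsection{Balanced Families}
We replace the choice of a configuration by weights on the list. Call a direction $c\in\R^n$ \emph{generic} if it lies on no hyperplane spanned by rows of $F$. For a family $f=(f_I)_{I\in\cB}$ of scalars or vectors and a generic $c$, define
\[
f(c):=\sum_{I\in\cB:\ c\in C_I}f_I .
\]
A \emph{ridge} is a set $R$ of $n-1$ indices contained in a basis of $\cB$. Fix $t_R\ne0$ with $F_Rt_R=0$. For a basis $I=R\cup\{l\}$, let $\operatorname{sg}(R,I)$ be the sign of $F_lt_R$. The family $f$ is \emph{balanced} if
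\begin{equation}\label{eq:ridge}
\sum_{I\in\cB:\ I\supset R}\operatorname{sg}(R,I)\,f_I=0\qquad\text{for every ridge } R .
\end{equation}
Fix one generic direction $c_0$. We write $\langle f_I\rangle_I=g$ if $f$ is balanced and $f(c_0)=g$. This is a system of at most $nv+1$ linear equations for each coordinate of $g$.

\begin{lemma}\label{lem:balance}
$(i)$ If $\langle f_I\rangle_I=g$, then $f(c)=g$ for every generic $c$.

$(ii)$ If $\Sigma\subseteq\cB$ is a configuration, then $\langle\chi_\Sigma(I)\,g\rangle_I=g$ for every $g$.
\end{lemma}
\noindent\textit{Proof}:
$(i)$ Join $c_0$ to $c$ by a polygonal path that crosses the hyperplanes spanned by rows of $F$ transversally and one at a time. The sum $f(\cdot)$ can change only at a crossing point $\bar c$.

Suppose that $\bar c$ lies on the boundary of $C_I$. Exactly one of its coordinates in the basis $I$ vanishes, since otherwise $\bar c$ would lie on two of the hyperplanes. Hence $\bar c$ is a strictly positive combination of the rows of a unique ridge $R\subset I$. For such a ridge, the path enters the cones $C_I$, $I\supset R$, with one value of $\operatorname{sg}(R,I)$ and leaves those with the other. The jump of $f(\cdot)$ at $\bar c$ is therefore a signed sum of left-hand sides of~\eqref{eq:ridge}, and it vanishes.

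$(ii)$ This restates Proposition~\ref{prop:basic}$(i)$.
\qed

\subsection{Lifted Tubes}
The new tube parameter is a family $\eta=(\eta_I)_{I\in\cB}$ of vectors in $\R^n$, which is not required to be balanced. Its cross-section is the polytope
\[
K(\eta):=\convh\{\eta(c)\mid c\text{ generic}\}.
\]
One may think of $\eta_I$ as a candidate vertex multiplied by a weight. The set $K(\eta)$ can have many more than $v$ vertices, but they are never enumerated. For a configuration $\Sigma\subseteq\cB$ and $y\in\cE_\Sigma$, we define the \emph{lift} $\eta[y,\Sigma]$ by $\eta[y,\Sigma]_I:=\chi_\Sigma(I)V_Iy$.

The construction uses balanced families twice. The first use certifies that one point is steered into a cross-section. Let $\bO_\kappa$ be the set of all $(\lambda,x,u,\eta^+)$ for which there exist $(\lambda_J,x_J,u_J)_{J\in\cB}$ with
\begin{equation}\label{eq:O}
\begin{aligned}
&\langle(\lambda_J,x_J,u_J)\rangle_J=(\lambda,x,u),\qquad \lambda_J\ge0,\\
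&F_J(A_ix_J+B_iu_J)+\lambda_J(d_J+\kappa\1)\le F_J\eta^+_J\qquad\text{for all } i \text{ and } J .
\end{aligned}
\end{equation}
This set is a convex cone. The second use certifies the same for all vertices of a cross-section at once. Let $\bS_\kappa$ be the set of all $(\eta,\eta^+)$ for which there exist $(\lambda_I,u_I,\zeta_I)_{I\in\cB}$, with $\zeta_I\in\R^{nv}$, such that
\begin{equation}\label{eq:S}
\begin{aligned}
&\langle(\lambda_I,\zeta_I)\rangle_I=(1,\eta^+),\qquad \lambda_I\ge0,\\
&\eta_I\in\lambda_I\cX,\quad u_I\in\lambda_I\cU,\quad(\lambda_I,\eta_I,u_I,\zeta_I)\in\bO_\kappa\qquad\text{for all } I .
\end{aligned}
\end{equation}
Note that $\bO_\kappa\subseteq\bO_0$ and $\bS_\kappa\subseteq\bS_0$. Let $n_\cX$ and $n_\cU$ be the numbers of inequalities that define $\cX$ and $\cU$.

\begin{theorem}\label{thm:main}
The following statements hold for every list $\cB$ and every $\kappa\ge0$.

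$(i)$ If $(1,x,u,\eta^+)\in\bO_\kappa$, then $Ax+Bu+w\in K(\eta^+)$ for all $(A,B)\in\Delta$ and $w\in\cW$.

$(ii)$ If $(\eta,\eta^+)\in\bS_\kappa$, then $K(\eta)\subseteq\cX$, and every $x\in K(\eta)$ has an input $u\in\cU$ with $(1,x,u,\eta^+)\in\bO_\kappa$. In particular, $K(\eta^+)\in\cF(K(\eta))$.

$(iii)$ Let $\Sigma,\Sigma^+\subseteq\cB$ be configurations, $y\in\cE_\Sigma$ and $y^+\in\cE_{\Sigma^+}$. Then $K(\eta[y,\Sigma])=X(y)$. If $(y,y^+)$ is a step with margin $\kappa$, then $(\eta[y,\Sigma],\eta[y^+,\Sigma^+])\in\bS_\kappa$.

$(iv)$ The set $\bS_\kappa$ is the projection of a polyhedron with $O(v^2(n+n_u))$ variables and $O(v^2n(n+n_u+p)+v(n_\cX+n_\cU))$ linear constraints.
\end{theorem}
\noindent\textit{Proof}:
$(i)$ Fix $i$, $w\in\cW$ and a generic $c$. If $c\in C_J$, then $c=F_J^\top\nu$ with $\nu\ge0$. Multiply the inequality in~\eqref{eq:O} by $\nu^\top$. Since $F_Jw\le d_J$ and $\lambda_J\ge0$, we obtain
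\[
c^\top(A_ix_J+B_iu_J+\lambda_Jw)\le c^\top\eta_J^+ .
\]
Now sum over all $J$ with $c\in C_J$. Lemma~\ref{lem:balance}$(i)$ gives
\[
c^\top(A_ix+B_iu+w)\le c^\top\eta^+(c)\le h_{K(\eta^+)}(c).
\]
Generic directions are dense and support functions are continuous, so $A_ix+B_iu+w\in K(\eta^+)$. Convexity extends this to all of $\Delta$.

$(ii)$ Fix a generic $c$ and sum the inclusions in~\eqref{eq:S} over all $I$ with $c\in C_I$. By Lemma~\ref{lem:balance}$(i)$, the weights $\lambda_I$ sum to $1$ and the vectors $\zeta_I$ sum to $\eta^+$. Since $\bO_\kappa$ is a convex cone,
\[
\eta(c)\in\cX,\qquad u(c)\in\cU,\qquad(1,\eta(c),u(c),\eta^+)\in\bO_\kappa .
\]
Every $x\in K(\eta)$ is a convex combination of points $\eta(c)$. The same combination of the inputs $u(c)$ has the required property.

$(iii)$ Write $\eta$ and $\eta^+$ for the two lifts. A generic $c$ lies in exactly one cone $C_I$ with $I\in\Sigma$, and then $\eta(c)=V_Iy$. Thus $K(\eta)=X(y)$ by Proposition~\ref{prop:basic}$(ii)$.

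Suppose that $x$ and $u$ satisfy~\eqref{eq:step}, and set $(\lambda_J,x_J,u_J):=\chi_{\Sigma^+}(J)(1,x,u)$. This family satisfies the first line of~\eqref{eq:O} with $\lambda=1$, by Lemma~\ref{lem:balance}$(ii)$. For $J\in\Sigma^+$, the second line consists of rows of~\eqref{eq:step}, because $F_J\eta_J^+=y_J^+$. For $J\notin\Sigma^+$, it reads $0\le0$. Hence
\begin{equation}\label{eq:point}
\text{\eqref{eq:step}}\quad\Longrightarrow\quad(1,x,u,\eta^+)\in\bO_\kappa .
\end{equation}
For $I\in\Sigma$, take $\lambda_I=1$ and $\zeta_I=\eta^+$, and let $u_I\in\cU$ satisfy~\eqref{eq:step} at $x=V_Iy$. For $I\notin\Sigma$, set these variables to zero. Then~\eqref{eq:S} follows from~\eqref{eq:point} and Lemma~\ref{lem:balance}$(ii)$.

$(iv)$ System~\eqref{eq:S} contains $v$ copies of~\eqref{eq:O}. Each has $O(v(n+n_u))$ variables, $O(nv(n+n_u))$ equations and $v(np+1)$ inequalities. Balancing the $\zeta_I$ takes $O(n^2v^2)$ equations. Finally, if $\cX=\{x\mid Hx\le h\}$ and $\lambda_I\ge0$, then $\eta_I\in\lambda_I\cX$ is equivalent to $H\eta_I\le\lambda_Ih$, because $\cX$ is bounded. The same holds for $\cU$.
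\qed

\begin{remark}\label{rem:all}
Let $\cB$ consist of all bases, so that $v\le\binom{m}{n}$. By Proposition~\ref{prop:basic}$(iii)$, the set $\bS_0$ then contains every tube with normals $F$, whatever feedback law generates it. In particular, the linear program $(\eta,\eta)\in\bS_0$ is feasible whenever some $X(y)$ is RCI, and each of its solutions yields an RCI set. It can be solved in time $m^{O(n)}\Lambda^{O(1)}$, where $\Lambda$ is the bit length of the data.
\end{remark}

\subsection{Reference Tracking and Closed-Loop Control Law}
We measure steady-state performance by guaranteed output bounds, which do not refer to a configuration. Let $Gz:=(z,-z)$, so that $Gz\le b$ describes a box, and define
\[
\mathbb{B}:=\{(\eta,b)\mid\exists\,(b_I)_{I\in\cB}:\ \langle b_I\rangle_I=b,\ \ GC\eta_I\le b_I\ \text{ for all } I\}.
\]
By Lemma~\ref{lem:balance}$(i)$, $(\eta,b)\in\mathbb{B}$ implies $GCx\le b$ on $K(\eta)$. For a lift, the converse holds with $b_I=\chi_\Sigma(I)b$. The optimal output bounds for a reference $r$ solve
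\begin{equation}\label{eq:steady}
\mathcal{C}_{\rm o}(r):=\min_{\eta,b}\ \norm{b-Gr}_2^2\quad\text{s.t.}\quad(\eta,\eta)\in\bS_\kappa,\ \ (\eta,b)\in\mathbb{B}.
\end{equation}
If this problem is feasible, its optimal $b$ is unique, and we denote it by $b_{\rm o}(r)$. At state $x$, the controller solves the convex QP
\begin{equation}\label{eq:mpc}
\begin{aligned}
\min_{u,\eta^1,\dots,\eta^N,\eta^\s,b}\ &\norm{b-Gr}_2^2+\sum_{k=1}^{N-1}\norm{\eta^k-\eta^\s}_Q^2+\norm{\eta^N-\eta^\s}_P^2\\
\text{s.t.}\quad&u\in\cU,\quad(1,x,u,\eta^1)\in\bO_0,\\
&(\eta^k,\eta^{k+1})\in\bS_0,\quad k=1,\dots,N-1,\\
&(\eta^N,\gamma\eta^N+(1-\gamma)\eta^\s)\in\bS_0,\\
&(\eta^\s,\eta^\s)\in\bS_\kappa,\quad(\eta^\s,b)\in\mathbb{B},
\end{aligned}
\end{equation}
and applies the input $u$ of any minimizer. Problem~\eqref{eq:steady} is needed only for the analysis. Let $\mathcal{C}_t$ be the optimal value of~\eqref{eq:mpc} at time $t$.

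\begin{corollary}\label{cor:mpc}
Let $Q\succ0$ and $Q+\gamma^2P\preceq P$. The following statements hold for every realization of the uncertainty.

$(i)$ If~\eqref{eq:mpc} is feasible at $t=0$, then it is feasible at all times for any reference sequence, and $u_t\in\cU$ and $x_{t+1}\in\cX$ for all $t\ge0$.

$(ii)$ The set of states at which~\eqref{eq:mpc} is feasible is convex and contains every $x$ that has a plan with margin $\kappa$. Moreover, $\mathcal{C}_{\rm o}(r)\le\norm{b-Gr}_2^2$ whenever $(y,y)$ is a step with margin $\kappa$, $y\in\cE_\Sigma$ for some configuration $\Sigma\subseteq\cB$, and $GCx\le b$ on $X(y)$.

$(iii)$ If~\eqref{eq:mpc} is feasible at $t=0$ and $r$ is constant, then $\mathcal{C}_t$ is nonincreasing. If also $\kappa>0$, then $\mathcal{C}_t\to\mathcal{C}_{\rm o}(r)$ and $\limsup_{t\to\infty}GCx_t\le b_{\rm o}(r)$ componentwise.
\end{corollary}
\noindent\textit{Proof}:
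$(i)$ Take a minimizer at time $t$ and put $\eta^{N+1}:=\gamma\eta^N+(1-\gamma)\eta^\s$. By Theorem~\ref{thm:main}$(i)$ and $(ii)$, we have $x_{t+1}\in K(\eta^1)\subseteq\cX$, and there is $u'\in\cU$ with $(1,x_{t+1},u',\eta^2)\in\bO_0$. Combining $(\eta^N,\eta^{N+1})$ and $(\eta^\s,\eta^\s)$ with weights $\gamma$ and $1-\gamma$ gives
\[
(\eta^{N+1},\gamma\eta^{N+1}+(1-\gamma)\eta^\s)\in\bS_0 .
\]
Hence $(u',\eta^2,\dots,\eta^{N+1},\eta^\s,b)$ is feasible at time $t+1$. The constraints do not involve $r$.

$(ii)$ The constraints are jointly convex in $x$ and the decision variables. Given a plan, take $\eta^k=\eta[y^k,\Sigma_k]$ and $\eta^\s=\eta[y^\s,\Sigma_N]$. Lifts are linear in $y$, so~\eqref{eq:point} and Theorem~\ref{thm:main}$(iii)$ show feasibility for large enough $b$. The bound on $\mathcal{C}_{\rm o}(r)$ follows by inserting $\eta[y,\Sigma]$ into~\eqref{eq:steady}.

$(iii)$ The candidate from $(i)$ and the condition on $P$ give
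\[
\mathcal{C}_{\rm o}(r)\le\mathcal{C}_{t+1}\le\mathcal{C}_t-\norm{\eta^1-\eta^\s}_Q^2 .
\]
Thus $\eta^1-\eta^\s\to0$ along the closed loop. Now let $\kappa>0$, and let $(\eta^{\rm o},b_{\rm o})$ solve~\eqref{eq:steady}. For $\theta\in(0,1)$, the pair $(\bar\eta,\bar b):=(1-\theta)(\eta^\s,b)+\theta(\eta^{\rm o},b_{\rm o})$ is feasible for~\eqref{eq:steady}.

Write $x_{t+1}$ as a convex combination of points $\eta^1(c)$, and let $\bar x\in K(\bar\eta)$ be the same combination of the points $\bar\eta(c)$. Then $e:=x_{t+1}-\bar x$ satisfies
\[
\norm{e}_2\le\sum_{I\in\cB}\norm{\eta^1_I-\eta^\s_I}_2+\theta\operatorname{diam}\cX .
\]
For a small fixed $\theta$ and all large $t$, it follows that $FA_ie\le\kappa\1$ for all $i$. By Theorem~\ref{thm:main}$(ii)$, there is $\bar u\in\cU$ with $(1,\bar x,\bar u,\bar\eta)\in\bO_\kappa$. Replacing $x_J$ by $x_J+\lambda_Je$ in~\eqref{eq:O} shows that $(1,x_{t+1},\bar u,\bar\eta)\in\bO_0$. The constant sequence $\bar\eta$ is therefore feasible at time $t+1$, and
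\[
\mathcal{C}_{t+1}-\mathcal{C}_{\rm o}(r)\le\norm{\bar b-Gr}_2^2-\mathcal{C}_{\rm o}(r)\le(1-\theta)\big(\mathcal{C}_t-\mathcal{C}_{\rm o}(r)\big).
\]
This proves $\mathcal{C}_t\to\mathcal{C}_{\rm o}(r)$. Strong convexity in $b$ yields $b\to b_{\rm o}(r)$. The output bound follows from $x_{t+1}\in K(\eta^1)$, $\eta^1-\eta^\s\to0$ and $(\eta^\s,b)\in\mathbb{B}$.
\qed

\begin{remark}
The margin in $(iii)$ cannot simply be dropped. For $x^+=2x+u$ with $\cX=\cU=[-1,1]$, the state $x=1$ is feasible when $\kappa=0$, but no admissible input moves it. Note also that $(ii)$ compares feasible regions and steady-state bounds. It makes no claim about transient costs.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

\subsection{Keeping the Given Normals}
The sets $K(\eta)$ can have facets that are not rows of $F$. In the plane, no such facets are needed, because a single configuration represents every nonempty $X(y)$ once its offsets are made tight. In dimension three, the situation changes.

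\begin{theorem}\label{thm:np}
Consider the fixed dynamics
\begin{equation}\label{eq:fixed}
x^+=(x_1/2,\ x_2/2,\ u)+w,\qquad\cU=[-1,1].
\end{equation}
Given $F$, $\cW$ and $\cX$, it is NP-complete to decide whether some $X(y)$ is RCI. Moreover, there are instances with arbitrarily large $m$ in which the set of RCI offsets $y$ is not a union of fewer than $2^{(m-2)/10}$ convex sets.
\end{theorem}
\noindent\textit{Proof}:
If some $X(y)$ is RCI, then the linear program of its configuration has a solution of polynomial bit length. In dimension three, this solution can be checked by enumerating vertices and solving one linear program for each. Thus the problem is in NP.

For hardness, take a 3-SAT formula with $k$ variables and three distinct literals per clause. Number the literals $1,\dots,q=2k$. A vector $u\in[-1,1]^q$ will encode an assignment, with $u_s=-1$ for true literals and $u_s=1$ for false ones.

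\emph{Step 1: the instance.} Each variable receives two gadgets and each clause receives one. Give the gadgets $g$ distinct, polynomially bounded levels $t_g\in3\mathbb{Z}\setminus\{0\}$. The two levels of a variable have opposite signs, and clause levels are positive. Put $T:=1+\max_g|t_g|$ and $L:=2T$.

A gadget of a variable with literals $s,s'$ has the four rows $(s,1,t_g\pm1)$ and $(s',1,t_g\pm1)$. A gadget of a clause with literals $s,s',s''$ has the three rows $(s,1,t_g-1)$, $(s',1,t_g-1)$ and $(s'',1,t_g+1)$. Let $a_g$ be the average of the rows of $g$. For an integer $H$ fixed below, set
\[
\cW:=\convh\big\{(2Lj,\ -Lj^2-Hl^2,\ 2Hl)\ \big|\ j\in\{1,\dots,q\},\ l\in\{-T,\dots,T\}\big\}.
\]
Let $\pi$ delete the third coordinate. The polygon $\pi\cW$ has upper vertices $w_j=(2Lj,-Lj^2)$, $j=1,\dots,q$, and lower vertices $w_-=w_1-(0,HT^2)$ and $w_+=w_q-(0,HT^2)$.

The matrix $F$ consists of the gadget rows and the $q+2$ rows $(\nu,0)$, where $\nu$ runs over the outer edge normals of $\pi\cW$. Define $y(u)$ to be $2h_{\pi\cW}(\nu)$ on $(\nu,0)$, and
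\[
2Ls^2+Ht^2+tu_s\qquad\text{on the gadget row }(s,1,t).
\]
On gadget rows, $h_\cW(s,1,t)=Ls^2+Ht^2$, and therefore
\begin{equation}\label{eq:key}
(s,1,t)\cdot(w_j,u_j)+h_\cW(s,1,t)=2Ls^2+Ht^2-L(j-s)^2+tu_j .
\end{equation}
Since $L=2T$, the right-hand side is largest at $j=s$. With $u_\pm:=0$, the lower vertices give smaller values. Hence
\begin{equation}\label{eq:succ}
(w_j,u_j)+\cW\subseteq X(y(u))\qquad\text{for all } j\in\{1,\dots,q,-,+\}.
\end{equation}

\emph{Step 2: the support function in direction $a_g$.} Let $c_g$ be the average of $2Ls^2+Ht^2$ over the rows of $g$. We claim that $h_{X(y(u))}(a_g)=c_g+\mu_g(u)$, where
\[
\mu_g(u)=\begin{cases}\tfrac12t_g(u_s+u_{s'})-\tfrac12|u_s-u_{s'}|&\text{for a variable,}\\[2pt]
\tfrac13\big((t_g-1)(u_s+u_{s'})+(t_g+1)u_{s''}\big)&\text{for a clause.}\end{cases}
\]
The four rows of a variable gadget form a rectangle with center $a_g$. Averaging the constraints along the diagonal with the smaller offset sum gives the upper bound. For a clause, average all three constraints.

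For the lower bound, let $x^g$ be the point at which three rows of $g$ are active. For a rectangle, we take the diagonal just used and one further corner. The fourth row is then satisfied, because the other diagonal has an offset sum at least as large. In both cases $a_g\cdot x^g=c_g+\mu_g(u)$, so it remains to check the rows outside $g$. Write
\[
(s,1,t)\cdot x^g=\ell(s,t)+H(2t_gt-t_g^2+1),
\]
where the affine function $\ell$ interpolates $2Ls^2+tu_s$ on the three active rows. On $[0,q]\times[-T,T]$, we have $|\ell|\le M$ for a polynomially bounded integer $M$ that is independent of $H$, $g$ and $u$. Choose $H:=M+2Lq^2+T$.

A row $(s,1,t)$ of another gadget has $|t-t_g|\ge2$. Its slack at $x^g$ is at least
\[
H\big((t-t_g)^2-1\big)-M-T>0 .
\]
Two of the active rows have the same $t$ and literals $s\ne s'$. Therefore
\[
x^g_1=2L(s+s')+t\,\frac{u_s-u_{s'}}{s-s'}\in[4L,4Lq].
\]
Furthermore, $x^g_2=\ell(0,0)-H(t_g^2-1)\in[-2HT^2,-2Lq^2]$. The product of these two intervals lies in $2\pi\cW$, so the rows $(\nu,0)$ are satisfied as well. This proves the claim.

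\emph{Step 3: the state constraints.} Let $\cX$ be defined by a box that contains all the sets $X(y(u))$, together with the inequalities $a_g\cdot x\le\beta_g$. Here $\beta_g:=c_g-1$ for variable gadgets and $\beta_g:=c_g+t_g-1$ for clause gadgets.

For one of the two gadgets of a variable, $t_g(u_s+u_{s'})\ge0$. The two inequalities therefore hold on $X(y(u))$ exactly when $u_s=-u_{s'}=\pm1$. For such $u$, a clause inequality fails exactly when $u_s=u_{s'}=u_{s''}=1$. Thus $X(y(u))\subseteq\cX$ if and only if $u$ encodes a satisfying assignment.

\emph{Step 4: invariance.} Let $u$ encode a satisfying assignment and let $x\in X(y(u))$. Then $\pi x/2\in\pi\cW$ is a convex combination of the vertices $w_j$. Apply the same combination of the inputs $u_j$. By~\eqref{eq:succ}, all successors lie in $X(y(u))$, so this set is RCI.

Conversely, let $X(y)$ be RCI. From $\frac12\pi X(y)+\pi\cW\subseteq\pi X(y)$ and a comparison of support functions, we get $\pi X(y)\supseteq2\pi\cW$. For each $j=1,\dots,q$, choose a point of $X(y)$ that projects to $2w_j$, and let $u_j\in[-1,1]$ be an input that keeps its successors in $X(y)$. Equation~\eqref{eq:key} with $j=s$ gives $y\ge y(u)$ on the gadget rows. The inclusion of the projections gives it on the other rows. Hence $X(y(u))\subseteq X(y)\subseteq\cX$, and the formula is satisfiable.

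Finally, take a formula without clauses, so that $m=10k+2$. All $2^k$ assignments give RCI offsets. The midpoint of two of them equals $y(u)$ for a $u$ with a zero entry, which is not an RCI offset by Step~3. No convex set of RCI offsets contains two of these $2^k$ points.
\qed

\begin{remark}
In this construction, the normals $a_g$ of $\cX$ are not rows of $F$. With multiplicative uncertainty, the problem remains NP-hard in dimension three when $\cX$ is a box whose normals are rows of $F$. To see this, keep only the box, with upper bound $x_1\le4Lq$. For each gadget, add the mode
\[
x^+=\big(w_++\alpha(a_g\cdot x-\beta_g)(w_+-w_-),\ 0\big)+w,
\]
where $\alpha>0$ satisfies $\alpha|a_g\cdot x-\beta_g|\le1$ on the box. The constant terms are supplied by a second input fixed at $1$. If $a_g\cdot x\le\beta_g$, then~\eqref{eq:succ} contains all successors. Otherwise, some successor leaves the box. Adding the box normals to $F$ does not cut off $x^g$: we have $\pi x^g\in2\pi\cW$ and $|x^g_3|\le2HT-1$, while the third coordinate of every RCI set covers this range.
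\end{remark}

\subsection{The Dependence on the Dimension}
The linear program of Remark~\ref{rem:all} avoids Theorem~\ref{thm:np} by returning a different set. We now show that its running time cannot be improved substantially, whatever sets or controllers are allowed. The Exponential Time Hypothesis (ETH) asserts that 3-SAT with $k$ variables cannot be solved in time $2^{o(k)}$. It implies that no algorithm decides in time $f(k)q^{o(k)}$, for any computable $f$, whether a graph with $q$ vertices has a clique of size $k$~\cite{Chen2006}.

\begin{theorem}\label{thm:eth}
Given a system~\eqref{eq:sys}, its constraints and $F$, with $n$, $n_u$ and $p$ part of the input, it is NP-hard to distinguish the following two cases:

$(a)$ some $X(y)$ is a full-dimensional RCI parallelotope;

$(b)$ no controller keeps the state in $\cX$ from any initial state, even if $w=0$.

\noindent Under ETH, no algorithm distinguishes them in time $f(n)\Lambda^{o(n)}$ for any computable $f$, where $\Lambda$ is the bit length of the data.
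\end{theorem}
\noindent\textit{Proof}:
Take a simple graph on $\{1,\dots,q\}$ and an integer $2\le k\le q$. Let $\mathcal{N}(a)$ be the set of neighbors of $a$, and put $g(a):=(a,a^2)$. For a vertex set $S$, let $\Gamma(S)\subset\R^3$ be the convex cone generated by the points $(1,g(a))$, $a\in S$, with $\Gamma(\emptyset)=\{0\}$. For vectors $\omega=(\lambda,z_1,\dots,z_k)\in\R^{1+2k}$, define
\begin{align*}
Z&:=\{\omega\mid\lambda\le1,\ (\lambda,z_l)\in\Gamma(\{1,\dots,q\})\text{ for all } l\},\\
Z_{j,a}&:=\{\omega\in Z\mid(\lambda,z_j)\in\Gamma(\{a\}),\ (\lambda,z_l)\in\Gamma(\mathcal{N}(a))\text{ for all } l\ne j\}.
\end{align*}
An input consists of vectors $\omega$, $\omega_0$ and $\omega_{j,a}$, for $j\le k$ and $a\le q$. The polytope $\cU$ requires $\omega,\omega_0\in Z$, first coordinate $1$ for $\omega_0$, and
\[
\omega_{j,a}\in Z_{j,a},\qquad\sum_{a=1}^q\omega_{j,a}=\omega\quad\text{for every } j .
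\]
The state is $x=(\xi,e)$ with $\xi,e\in\R^{1+2k}$, so $n=4k+2$. The vertices of $\Delta$ are the modes
\[
x^+=(\omega_*,\ \xi-\omega)+w,\qquad *=0\ \text{ or }\ *=(j,a).
\]
Set $\varepsilon:=q^{-k-8}/k$ and $\rho:=(2+2q^2)\varepsilon$. Let $\cW:=[-\varepsilon,\varepsilon]^n$, and let $\cX$ be given by $\norm{\xi}_\infty\le2q^2$ and $\norm{e}_\infty\le\rho$. Writing $\xi=(\lambda,z_1,\dots,z_k)$, the rows of $F$ are the following functionals and their negatives: $\lambda$, the coordinates of $e$, and the coordinates of $z_l-\lambda g(a)$ for all $l$ and $a$. These data can be computed in time polynomial in $q$.

Suppose that $a_1,\dots,a_k$ form a clique, and put $\bar\omega:=(1,g(a_1),\dots,g(a_k))$. The parallelotope defined by
\[
-\varepsilon\le\lambda\le1+\varepsilon,\qquad\norm{z_l-\lambda g(a_l)}_\infty\le(1+q^2)\varepsilon\ \text{ for all } l,\qquad\norm{e}_\infty\le\rho
\]
lies in $\cX$ and has the form $X(y)$. Given one of its points, let $\theta$ be the projection of $\lambda$ onto $[0,1]$. Choose $\omega=\omega_{j,a_j}=\theta\bar\omega$ for all $j$, choose $\omega_0=\bar\omega$, and set the other inputs to zero. This input is admissible. In every mode, $\omega_*$ lies on the segment $[0,\bar\omega]$, and $\norm{\xi-\omega}_\infty\le(1+2q^2)\varepsilon$. All successors therefore stay in the parallelotope, and $(a)$ holds.

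Conversely, suppose that some controller keeps the state in $\cX$ when $w=0$. Apply mode $0$, which leads to a state $\xi^1$ with $\lambda^1=1$. For $j=1,\dots,k$, the input at $\xi^j$ must satisfy $\norm{\xi^j-\omega}_\infty\le\rho$. Choose $a_j$ so that $\omega_{j,a_j}$ has the largest first coordinate, and apply mode $(j,a_j)$. Then $\xi^{j+1}=\omega_{j,a_j}$ and $\lambda^{j+1}\ge(\lambda^j-\rho)/q$. Consequently, $\lambda^j\ge q^{-k}-\rho$ for all $j\le k+1$.

Consider the linear functional $\phi_l:=z_{l,2}-2a_lz_{l,1}+a_l^2\lambda$. It takes the value $(a-a_l)^2$ on the generator $(1,g(a))$, so it is nonnegative on $Z$ and vanishes at $\xi^{l+1}$. For $j>l$, nonnegativity on the summands $\omega_{j,a}$ gives
\[
\phi_l(\xi^{j+1})\le\phi_l(\omega)\le\phi_l(\xi^j)+(1+q)^2\rho .
\]
Thus $\phi_l(\xi^{j+1})\le k(1+q)^2\rho$. If $a_l\notin\mathcal{N}(a_j)$, then $\xi^{j+1}\in Z_{j,a_j}$ implies $\phi_l(\xi^{j+1})\ge\lambda^{j+1}\ge q^{-k}-\rho$. This is impossible, because
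\[
\big(1+k(1+q)^2\big)\rho<kq^8\varepsilon=q^{-k}.
\]
Hence $a_1,\dots,a_k$ form a clique. In other words, $(b)$ holds if the graph has no clique of size $k$. Both assertions follow, since $n=4k+2$ and $\Lambda=q^{O(1)}$.
\qed

\begin{remark}
The disturbance bound in this reduction is exponentially small in $n$. The theorem does not exclude faster methods for problems with large robustness margins.
\end{remark}

\section{Examples}\label{sec:examples}
Both examples concern a plant with uncertain actuator gain,
\begin{equation}\label{eq:gain}
x^+=\theta u,\qquad\theta\in[\tfrac12,\tfrac32],\qquad z=x,
\end{equation}
with $\cU=[-1,1]^n$, $\cX=[-2,2]^n$ and $\kappa=0$. For $r\in\cU$, the segment $S(r):=[r/2,3r/2]$ is RCI with input $r$. Every RCI set in which that input is used contains $S(r)$. The direction of the smallest invariant set thus follows the reference.

\subsection{Illustrative Example}
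Let $n=3$, let $F$ have the eight rows $(\pm1,\pm1,\pm1)$, and let $\cB$ consist of all $32$ bases. For $r_\pm=(1,\pm1,0)$, both segments $S(r_\pm)$ have the form $X(y)$. Since $\bS_0$ and $\mathbb{B}$ are convex, the average of their lifts is feasible for~\eqref{eq:steady}. Its cross-section is the square $\frac12S(r_+)+\frac12S(r_-)$. For the reference $r=(1,0,0)$, it certifies
\begin{equation}\label{eq:bounds}
|z_1-1|\le\tfrac12,\qquad|z_2|\le\tfrac12,\qquad z_3=0 .
\end{equation}

No RCI polytope $X(y)$, in any configuration, meets these bounds. Indeed, the face of $X(y)$ in direction $(0,0,1)$ is a point or a segment parallel to $r_+$ or $r_-$. If $X(y)$ lies in the plane $x_3=0$, it equals this face. If it is also RCI, it contains some $S(u)$ and hence lies on one of the lines $\R r_\pm$. These lines meet the box~\eqref{eq:bounds} only at the points $(\frac12,\pm\frac12,0)$, which are not invariant. The new formulation can therefore certify bounds that even an exhaustive search over configurations would miss.

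\subsection{Computational Aspects}
With one configuration of $v$ vertices, the dynamic constraints of CCTMPC take $pmv$ inequalities per stage. Problem~\eqref{eq:mpc} takes $O(pnv^2)$, together with the balance equations. The list can be chosen freely between a single configuration and the set of all bases. Enlarging it preserves every feasible solution, since the new variables can be set to zero.

There are two direct alternatives. The first enumerates configurations, with a mixed-integer formulation or a library of QPs. By Theorem~\ref{thm:np}, covering all RCI offsets in this way can take $2^{\Omega(m)}$ convex pieces for $n=3$, whereas $v\le m^3$.

The second passes to one finer configuration, for instance by overlaying all hyperplanes spanned by rows of $F$. This is polynomial in fixed dimension, with $O(m^{(n-1)^2})$ cells, but no construction of this kind is polynomial in $v$ and $n$. To see this, consider~\eqref{eq:gain} with $n\ge3$ and the unit vectors $e_1,\dots,e_n$ as references. Let $F$ have the rows $\pm e_j$ and $\1-e_j$. The segment $S(e_j)$ has the configuration of a prism over a simplex, with $2n$ vertices, so a list with $v\le2n^2$ covers all $n$ segments. By Proposition~\ref{prop:basic}$(ii)$, the polytopes of one configuration are closed under Minkowski addition. A single configuration that represents all the segments, with any normals, therefore represents a cube and has at least $2^n$ vertices.

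\section{Conclusions}\label{sec:concl}
Polytopic tubes can be optimized over all configurations drawn from a list of candidate vertices by one convex program of size quadratic in the list. Theorem~\ref{thm:main} shows that this relaxation loses no tube and admits no unsafe solution. Corollary~\ref{cor:mpc} gives a tracking controller that is recursively feasible and, with a positive margin, attains its optimal output bounds asymptotically. Under the stated complexity assumptions, Theorems~\ref{thm:np} and~\ref{thm:eth} show that the additional facets and the exponential cost of covering all bases are both necessary. The results are theoretical, and we have not evaluated solution times. How to grow a short list adaptively, so that the quadratic cost is paid only for useful candidates, remains open.

\end{document}
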